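# When Pairwise Sampling Suffices for Optimization via Simulation with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

This paper determines how much is lost in discrete optimization via simulation when common random numbers (CRN) are shared by only two alternatives at a time. Our benchmark is any policy at all, including one that samples large batches or adaptively returns to old random number streams. For normal outputs whose known covariance is totally positive, or more generally walk-summable, we show that pairwise sampling reproduces every such policy *exactly*, at a cost larger by at most a universal constant. The constant does not depend on the number of alternatives, the correlations, the prior, the budget, or the objective. For an arbitrary covariance among $k$ alternatives, we show that one static information ratio gives the price of pairwise sampling to within a factor $O(\log^2 k)$. For Matérn noise, the price is bounded if and only if the smoothness is less than one.

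*Key words*: discrete optimization via simulation; common random numbers; pairwise sampling; comparison of experiments

---

We study how to spend a simulation budget on finding the best of $k$ alternatives when CRN are available. Xie, Frazier and Chick (2016) combined CRN with correlated prior beliefs in a fully sequential algorithm by limiting what one stage may do. A stage simulates one alternative or one pair on a new random number stream, and a pair is valued through a single number, the difference of its outputs. These limits make the value of information (VOI) computable. They also raise a basic question: how much of the benefit of CRN do they give away?

One might expect the loss to be large. A stream shared by $t$ alternatives supplies $t(t-1)/2$ paired comparisons for the cost of $t$ evaluations. A policy that revisits a stream can also choose each new alternative after seeing the earlier outputs on it. Pearce et al. (2022) designed such a policy and reported significant gains in experiments.

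Our main result is that, for a broad class of sampling covariances, all of this freedom is worth at most a constant factor. We construct an *emulator* that stands between an arbitrary policy and the simulator. It answers each request using only singletons and pairs on new streams, and retains one number from each. Its answers have exactly the joint distribution that the simulator would have produced, whatever the unknown means may be. The class includes compound sphericity with nonnegative correlation, one-factor models, Markov chains and trees, and every totally positive normal distribution.

We then treat every covariance. We show that the worst loss, over all normal priors, budgets and adaptive policies, is already exhibited by a single batch and a rank-one prior, up to a factor $O(\log^2k)$. We also locate the exact smoothness at which pairs cease to suffice for Matérn noise.

The main difficulty is adaptivity. The information in a fixed batch can be split into pairs by a classical identity for electrical networks. That split changes whenever the policy adds an alternative to the stream, and samples already taken cannot be returned. Splitting afresh after every request would have quadratic cost.

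Earlier work on CRN analyzes particular procedures or allocations (Nelson and Matejcik 1995, Chick and Inoue 2001, Fu et al. 2007, Pearce et al. 2022). Saad et al. (2023) bound the cost of fixed-confidence selection with joint sampling and an unknown covariance. Schaden and Ullmann (2020) optimize over groups of coupled models for a nonadaptive estimation problem. To our knowledge, no published result compares the best pairwise policy with all stream-reusing policies, uniformly over priors and budgets.

We draw on several ideas from elsewhere. Emulation is a sequential form of the comparison of experiments (Blackwell 1953, Hansen and Torgersen 1974, Greenshtein 1996). Weighting pairs by effective resistance follows Spielman and Srivastava (2011), and our rounding step adapts the barrier method of Batson et al. (2012). Linear maps built from random partitions appear in Lee and Naor (2005) and Räcke (2008). Our online covering step is closely related to the constant-competitive factorization of Nikolov et al. (2026). Decompositions in the resistance metric were studied by Alev et al. (2018), and we include a proof of the version that we need. Our contribution is the emulation theorem and the characterization that accompanies it.

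The model is in §1. §2 gives the emulator, and §3 gives the allocation rule that drives it. §4 states the three main theorems, §5 treats special cases, and §6 concludes. Proofs are in the appendices.

## 1. Sampling Model and the Price of Pairwise Sampling

There are $k\ge2$ alternatives with unknown mean vector $\theta$. Each stream $s=1,2,\dots$ determines a vector $Y_s\sim\mathcal N(\theta,\Lambda)$, and these vectors are independent given $\theta$. An *evaluation* reveals one entry $Y_s(x)$ at unit cost. The following holds throughout.

**Assumption 1.** The sampling covariance $\Lambda$ is known and positive definite.

### 1.1. Policies and Information

An *unrestricted* policy chooses each request $(x,s)$, when to stop, and its final decision from past observations and private random numbers. A *batch* policy evaluates, at each stage, an adaptively chosen set of alternatives on a stream that is never used again. A *pairwise* policy is a batch policy whose sets have one or two elements.

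For a set $S$ of alternatives, let $L_S$ be the $k\times k$ matrix equal to $\Lambda(S,S)^{-1}$ on $S\times S$ and zero elsewhere. This is the information about $\theta$ in $Y_s(S)$. We use the standard identities

$$
v^TL_Sv=\min_{v':\,v'(S)=v(S)}v'^T\Lambda^{-1}v'=\max_{\mu\ne0\text{ supported on }S}\frac{(\mu^Tv)^2}{\mu^T\Lambda\mu}. \tag{1}
$$

For $x\notin S$, let $w$, supported on $S$, contain the coefficients of the regression of $Y_s(x)$ on $Y_s(S)$. Let $\sigma^2$ be the residual variance and $e_x$ the unit vector for $x$. Then

$$
q=(e_x-w)/\sigma\qquad\text{satisfies}\qquad L_{S\cup\{x\}}=L_S+qq^T, \tag{2}
$$

and $q^TY_s\sim\mathcal N(q^T\theta,1)$ is independent of $Y_s(S)$.

### 1.2. Overhead and Price

We say that pairwise sampling has **overhead at most $C$** if some procedure, using only pairwise sampling and private random numbers, answers requests $(x,s)$ one at a time so that:

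1. for every $\theta$ and every unrestricted policy, the sequence of requests and answers has the same distribution as under the true simulator;
2. for every $n$ and on every sample path, the first $n$ answers use at most $Cn$ evaluations.

The procedure knows $\Lambda$. It does not know $\theta$, the prior, the policy, or the budget. An overhead bound therefore transfers any guarantee on opportunity cost, probability of correct selection, or expected sample size.

For lower bounds we use a weaker, purely Bayesian requirement. Under a prior $\theta\sim\mathcal N(\mu_0,\Sigma_0)$, with $\Sigma_0$ possibly singular, a policy that selects $\hat x$ has expected opportunity cost $\mathbb E[\max_x\theta(x)-\theta(\hat x)]$. Let $\mathrm{OC}(n)$ and $\mathrm{OC}_2(n)$ be its infima over unrestricted and pairwise policies that use at most $n$ evaluations. The **price of pairwise sampling** is

$$
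\Pi(\Lambda)=\inf\{C:\ \mathrm{OC}_2(Cn)\le \mathrm{OC}(n)\text{ for all }\mu_0,\Sigma_0,n\}.
$$

Overhead at most $C$ implies $\Pi(\Lambda)\le C$.

## 2. Generic Emulation Algorithm

To treat singletons, differences and sums together, we use the signed alternatives $V=\{0,\pm1,\dots,\pm k\}$, with $e_0=0$ and $e_{-x}=-e_x$. We identify $v\in\mathbb R^k$ with the odd function $v(a)=e_a^Tv$ on $V$, and write $V(S)=\{0\}\cup S\cup(-S)$.

Let $d_\Lambda(a,b)$ be the standard deviation of $Y_s(a)-Y_s(b)$ given $\theta$. A metric $d$ on $V$ is *admissible* if $d\ge d_\Lambda$ and $d(-a,-b)=d(a,b)$. Fix such a metric. For each pair $p=\{a,b\}\subset V$, with an arbitrary fixed orientation, put

$$
u_p=(e_a-e_b)/d(a,b),\qquad\text{so that}\qquad u_p^T\Lambda u_p\le1 .
$$

A *measurement* of $p$ computes $u_p^TY_s$ on a new stream and adds independent normal noise to bring the variance up to one. It has distribution $\mathcal N(u_p^T\theta,1)$ and costs at most two evaluations.

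An **allocation rule** maps each list $x_1,\dots,x_t$ of distinct alternatives to nonnegative integers $N_t(p)$. These start from $N_0=0$, may only increase as the list is extended, and must satisfy

$$
\sum_pN_t(p)\,u_pu_p^T\succeq L_{S_t},\qquad S_t=\{x_1,\dots,x_t\}. \tag{3}
$$

The algorithm keeps a statistic $G$ that holds the information collected but not yet spent. The matrix $M$ records the amount.

1. **Initialize:** Set $G=0\in\mathbb R^k$ and $M=0\in\mathbb R^{k\times k}$.
2. **Receive a request $(x,s)$:** If it was made before, repeat the earlier answer and await the next request. Otherwise let $x_1,\dots,x_t=x$ be the alternatives requested on stream $s$, and compute $w,\sigma,q$ in (2) with $S=S_{t-1}$.
3. **Sample:** Take $N_t(p)-N_{t-1}(p)$ measurements of each $p$. For each outcome $o$, add $o\,u_p$ to $G$ and $u_pu_p^T$ to $M$.
4. **Withdraw:** With $Z$ a new standard normal variable and $M^+$ the pseudoinverse, set $\xi=q^TM^+G+(1-q^TM^+q)^{1/2}Z$. Subtract $\xi q$ from $G$ and $qq^T$ from $M$.
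5. **Answer:** Return $\sum_{i<t}w(x_i)y_i+\sigma\xi$, where $y_i$ was the answer to $(x_i,s)$. Go to Step 2.

**Lemma 1.** *With any allocation rule, Step 4 is well defined. For every $\theta$ and every unrestricted policy, the requests and answers have the same joint distribution as under the true simulator.*

## 3. Allocation Rules

It remains to maintain (3) with $O(t)$ measurements, without knowing future requests. We first remove the integrality constraint. A *fractional* allocation rule has real weights $W_t(p)\ge0$ in place of $N_t(p)$, with $W_t(p)=0$ unless $p\subset V(S_t)$.

**Lemma 2.** *Every fractional allocation rule yields an allocation rule with*
$$\sum_pN_t(p)\le4\sum_pW_t(p)+2|S_t|.$$
*The same holds if $S_t$ grows by several alternatives at a time.*

We construct a fractional rule under two conditions on the admissible metric $d$. The first says that a pattern of means that is hard to detect from pairs is also hard to detect from a batch. The second is purely geometric.

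**Condition 1.** For every $S$, and every $v\in\mathbb R^k$ that is 1-Lipschitz on $(V(S),d)$, we have $v^TL_Sv\le K|S|$.

**Condition 2.** For each $j\in\mathbb Z$ there is a random partition $\mathcal P_j$ of $V$ into cells of diameter at most $2^j$, such that
$$\sum_j2^j\Pr(\mathcal P_j\text{ separates }a\text{ and }b)\le\lambda\,d(a,b)\qquad\text{for all }a,b\in V.$$

**Lemma 3.** *Under Conditions 1 and 2, some fractional allocation rule has $\sum_pW_t(p)\le81\pi\lambda^2Kt+1/4$ for every list and every $t$.*

The rule expresses each new alternative through earlier ones at successively coarser scales, and never revises that expression. It then raises the weights by solving a convex program. Lemmas 1–3 give at most $(324\pi\lambda^2K+3)t$ measurements for a stream with $t\ge1$ requests. Summing over streams proves the following.

**Proposition 1.** *If some admissible metric satisfies Conditions 1 and 2, then pairwise sampling has overhead at most $2036\lambda^2K+6$.*

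## 4. Efficiency Properties

Our first theorem uses the following structural assumption.

**Assumption 2.** For some positive diagonal matrix $H$, the matrix $J=H\Lambda^{-1}H$ satisfies $J(x,x)>\sum_{x'\ne x}|J(x,x')|$ for all $x$.

These are the walk-summable models of Malioutov et al. (2006). They allow unequal variances and negative correlations. They include every totally positive normal distribution, that is, every case in which $\Lambda^{-1}$ has nonpositive off-diagonal entries (Karlin and Rinott 1983). In that case $\Lambda$ has nonnegative entries, and one may take $H=\operatorname{diag}(\Lambda\vec1)$.

**Theorem 1.** *There is a universal constant $C_0$ such that pairwise sampling has overhead at most $C_0$ for every $k$ and every $\Lambda$ satisfying Assumption 2. In particular, for every prior and every budget $n$,*
$$\mathrm{OC}_2(C_0n)\le\mathrm{OC}(n)\le\mathrm{OC}_2(n).$$

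Thus any lower bound proved for pairwise policies also holds, up to $C_0$, for policies that reuse streams freely. Singletons alone admit no such theorem. With two alternatives of equal variance and correlation $\rho$, they lose a factor $1/(1-\rho)$ in estimating the difference.

For a general covariance, define

$$
\kappa(\Lambda)=\sup_{v\ne0}\ \frac{\max_{S\neq\emptyset}\ v^TL_Sv/|S|}{\max_{1\le|S|\le2}\ v^TL_Sv/|S|}. \tag{4}
$$

This compares the best batch with the best singleton or pair, in information per evaluation about a single direction $v$. It involves no prior, budget or adaptivity.

**Theorem 2.** *There is a universal constant $C$ such that, for every $\Lambda$, pairwise sampling has overhead at most $C\kappa(\Lambda)\log^2k$, and*
$$\kappa(\Lambda)\le\Pi(\Lambda)\le C\kappa(\Lambda)\log^2k .$$

Finally, suppose that the alternatives are distinct points of $\mathbb R^m$, and that for some $\nu>0$ and $0<c_1\le c_2$,

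$$
\Lambda(x,x')=\int\cos\big(\omega^T(x-x')\big)f(\omega)\,d\omega,\qquad c_1\le f(\omega)(1+|\omega|)^{m+2\nu}\le c_2 . \tag{5}
$$

This includes the Matérn covariance of smoothness $\nu$. Such matrices need not satisfy Assumption 2.

**Theorem 3.** *Suppose (5) holds. If $\nu<1$, the overhead is bounded by a constant depending only on $m,\nu,c_1,c_2$, whatever the number and positions of the alternatives. If $\nu\ge1$, then $\Pi(\Lambda)$ is unbounded, even over sets of three alternatives.*

## 5. Special Cases and Practicalities

Our proof gives $C_0=5\times10^6$, which we have not tried to optimize. Much smaller constants hold in two common situations.

**Proposition 2.** *(a) Under Assumption 2, batches totalling $n$ evaluations can be emulated with at most $12n$ evaluations, and also with at most $2n+5k^2$. The coefficient $2$ cannot be lowered uniformly over this class.*

*(b) Under compound sphericity with correlation $0\le\rho<1$, the overhead against unrestricted policies is at most $20$, using only singletons and ordinary differences.*

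Part (b) covers the noise model that Xie et al. (2016) implement, using exactly the observations whose VOI they compute.

The bounds also tolerate additional noise. Suppose $\Lambda\succeq\Lambda'$, and $\Lambda(S,S)\preceq\beta\Lambda'(S,S)$ whenever $|S|\le2$. Run the emulator for $\Lambda'$, averaging $\lceil\beta\rceil$ replications in each measurement. Then add a private $\mathcal N(0,\Lambda-\Lambda')$ vector to the answers on each stream. This emulates $\Lambda$ and multiplies the overhead bound by $\lceil\beta\rceil$.

For example, the noise model of Pearce et al. (2022) is the sum of a common offset, a smooth field of variance $\sigma_b^2$, and white noise of variance $\sigma_w^2$. Its overhead is at most $20\lceil1+2\sigma_b^2/\sigma_w^2\rceil$.

Positive correlation alone is not enough. Consider the other model tested by Xie et al. (2016), with correlations $\exp[-(x-x')^2/50]$ on $\{1,\dots,100\}$, scaled to unit variance. For $v(x)=(-1)^x$, the denominator in (4) is at most $1/(1-e^{-1/50})<51$. A tenth difference $\mu$ involves 11 alternatives and has $|\mu^Tv|=2^{10}$. Its variance is at most $\mathbb E\,\omega^{20}=19!!/25^{10}$, where $\omega\sim\mathcal N(0,1/25)$. By (1) and Theorem 2,

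$$\Pi(\Lambda)\ge\frac{10^{20}}{19!!\cdot11\cdot51}>10^8 .$$

The two noise models in that experiment therefore have very different worst-case prices.

## 6. Conclusions

For walk-summable noise and for rough Matérn noise, sampling pairs on new streams captures the whole benefit of CRN up to a constant factor. Each measurement is a scalar normal observation, so a closed-form VOI remains available under a normal prior. For any other covariance, the ratio $\kappa$ determines the possible gain from richer sampling up to logarithmic factors.

These results concern the best pairwise policy, and do not show that a myopic rule attains it. They count evaluations rather than computation, and they assume normal outputs, equal costs and a known covariance. The best value of $C_0$, and whether the logarithms in Theorem 2 are needed, remain open.

## Appendix

## A. Mathematical Proofs

*Proof of Lemma 1.* After Step 3, equation (2) shows that $M-qq^T$ is the sum over streams of the matrices $\sum_pN_t(p)u_pu_p^T-L_{S_t}$, with the current request included in its stream. By (3), $M\succeq qq^T$. Hence $q$ lies in the range of $M$ and $q^TM^+q\le1$.

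Fix $\theta$. Let $\mathcal H$ consist of the policy's private random numbers and the answers so far. It determines the next request and the measurements to be taken. We show by induction that $G\mid\mathcal H\sim\mathcal N(M\theta,M)$.

Step 3 preserves this property, because each measurement adds an independent $\mathcal N(u_pu_p^T\theta,u_pu_p^T)$ vector. In Step 4, given $\mathcal H$, the pair $(G,\xi)$ is jointly normal with

$$\mathbb E\xi=q^T\theta,\qquad\operatorname{Var}\xi=1,\qquad\operatorname{Cov}(G,\xi)=q .$$

So $G-\xi q$ is independent of $\xi$, with mean $(M-qq^T)\theta$ and covariance $M-qq^T$. The property therefore persists when the new answer joins $\mathcal H$.

Given $\mathcal H$, the new answer is $\sum_{i<t}w(x_i)y_i+\sigma\xi$ with $\xi\sim\mathcal N(q^T\theta,1)$. By (2), this is its conditional distribution under the true simulator. □

The proof uses only that the measurements are determined by $\mathcal H$ and that $M\succeq qq^T$ at each withdrawal. It thus also applies when the measurements for a batch are taken in advance, or are pooled across streams.

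*Proof of Lemma 2.* Put $\hat u_p=\Lambda^{1/2}u_p$, so that $\|\hat u_p\|\le1$. The matrix $P_t=\Lambda^{1/2}L_{S_t}\Lambda^{1/2}$ is an orthogonal projection of rank $|S_t|$. Its range contains $\hat u_p$ for every $p\subset V(S_t)$. Starting from $N=B=0$, maintain

$$A=I+\sum_p\big(N(p)-B(p)\big)\hat u_p\hat u_p^T .$$

At step $t$, take each $p\subset V(S_t)$ in turn and raise $B(p)$ continuously from $2W_{t-1}(p)$ to $2W_t(p)$. Whenever $\eta:=\|A^{-1}\hat u_p\|\ge1$, pause and add one to $N(p)$.

While $B(p)$ rises, $\operatorname{tr}A^{-1}$ increases at rate $\eta^2\le1$. By the Sherman–Morrison formula, each increment of $N(p)$ lowers it by

$$\frac{\eta^2}{1+\hat u_p^TA^{-1}\hat u_p}\ge\frac{\eta^2}{1+\eta}\ge\frac12 .$$

Also, $A$ is the identity on the kernel of $P_t$. As long as $A\succ0$, we therefore have

$$k-|S_t|\le\operatorname{tr}A^{-1}\le k+\sum_pB(p)-\frac12\sum_pN(p).$$

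The upper bound keeps the least eigenvalue of $A$ away from zero, so $A\succ0$ throughout. The two bounds together give $\sum N\le2\sum B+2|S_t|$. Hence step $t$ terminates, with counts $N_t$ of the stated size.

On the range of $P_t$, the inequality $A\succ0$ gives $\sum_pN_t(p)\hat u_p\hat u_p^T\succeq2P_t-P_t$. Both sides vanish on the kernel of $P_t$. This is (3). □

*Proof of Lemma 3.* We use the little Grothendieck inequality in its dual form (Nesterov 1998, Pisier 2012): for every $Q\succeq0$ there is a diagonal $D\succeq Q$ with

$$\operatorname{tr}D\le\frac\pi2\max_{\varepsilon}\varepsilon^TQ\varepsilon, \tag{6}$$

where $\varepsilon$ ranges over vectors with entries $\pm1$.

**Step 1: a representation that is never revised.** Take the partitions in Condition 2 to be independent, and to have a single cell once $2^j$ exceeds the diameter of $V$. Order $V(S_t)$ as $0,x_1,-x_1,x_2,-x_2,\dots$. For $a\in V(S_t)$, let $z_j(a)$ be the first element in this order that shares a cell of $\mathcal P_j$ with $a$. It does not change when the list is extended. It equals $a$ for all small $j$ and $0$ for all large $j$, and $d(z_j(a),z_{j+1}(a))\le3\cdot2^j$.

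Let $U$ be the matrix with columns $u_p$. Let $\delta(a,b)$ be the vector indexed by pairs whose only nonzero entry is $\pm d(a,b)$ at $\{a,b\}$, with the sign chosen so that $U\delta(a,b)=e_a-e_b$. Put $\delta(a,a)=0$, and define

$$r(a)=\mathbb E\sum_j\delta\big(z_j(a),z_{j+1}(a)\big).$$

By telescoping, $Ur(a)=e_a$. Let $\gamma_j$ be the probability that $\mathcal P_j$ separates $a$ and $b$. The $j$th terms for $a$ and $b$ agree unless $\mathcal P_j$ or $\mathcal P_{j+1}$ separates them, so

$$\|r(a)-r(b)\|_1\le\sum_j6\cdot2^j(\gamma_j+\gamma_{j+1})\le9\lambda\,d(a,b).$$

Let $X_t$ have column $(r(x)-r(-x))/2$ for $x\in S_t$, and zero columns otherwise. Then $UX_te_x=e_x$ for $x\in S_t$. Since $d(-a,-b)=d(a,b)$,

$$\|X_t(e_a-e_b)\|_1\le9\lambda\,d(a,b)\qquad\text{for }a,b\in V(S_t). \tag{7}$$

Put $Q_t=X_tL_{S_t}X_t^T$, so that $UQ_tU^T=L_{S_t}$. The columns indexed by $S_{t-1}$ are the same in $X_{t-1}$ and $X_t$, so (2) gives $Q_{t-1}\preceq Q_t$.

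By (7), $X_t^T\varepsilon$ is $9\lambda$-Lipschitz on $V(S_t)$ for every sign vector $\varepsilon$. Condition 1 and (6) then provide a diagonal matrix $\bar D_t\succeq Q_t$ with

$$\operatorname{tr}\bar D_t\le\frac\pi2\cdot81\lambda^2Kt .$$

**Step 2: increasing weights.** The matrices $\bar D_t$ need not increase with $t$, so we replace them. Let $D_0$ be the multiple of the identity with trace $1/8$. Define $D_t$ as the positive diagonal matrix $D\succeq Q_t$ that minimizes

$$\sum_p\Big(D(p)+\frac{D_{t-1}(p)^2}{D(p)}\Big).$$

In the variables $1/D(p)$, the objective is strictly convex and tends to infinity when a variable tends to $0$ or $\infty$. The constraint reads $Q_t^{1/2}D^{-1}Q_t^{1/2}\preceq I$, which is convex. So the minimizer exists and is unique. It satisfies $D_t\succeq D_{t-1}$, because raising a smaller entry to $D_{t-1}(p)$ preserves feasibility and lowers the objective.

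Fix $t$ and let $D^*=\bar D_t+D_0$. This matrix is feasible at every step $i\le t$. First-order optimality in the variables $1/D(p)$ gives

$$\sum_p\frac{D_i(p)^2-D_{i-1}(p)^2}{D^*(p)}\le\sum_p\frac{D_i(p)^2-D_{i-1}(p)^2}{D_i(p)}\le2\operatorname{tr}(D_i-D_{i-1}).$$

Summing over $i$ and using $D_0\preceq D^*$ yields $\sum_pD_t(p)^2/D^*(p)\le2\operatorname{tr}D_t$. By the Cauchy–Schwarz inequality, $(\operatorname{tr}D_t)^2\le2\operatorname{tr}D^*\operatorname{tr}D_t$. Hence

$$\operatorname{tr}D_t\le2\operatorname{tr}D^*\le81\pi\lambda^2Kt+1/4 .$$

Set $W_t(p)=D_t(p)$ if $p\subset V(S_t)$, and $W_t(p)=0$ otherwise. These weights are nondecreasing and depend only on $x_1,\dots,x_t$. The rows and columns of $Q_t$ vanish for all other pairs, so $\operatorname{diag}(W_t)\succeq Q_t$. Multiplying by $U$ and $U^T$ gives (3). □

**Preliminary results on networks.** A finite connected network with conductances $c(a,b)\ge0$ has energy $\mathcal E(f)=\sum_{\{a,b\}}c(a,b)(f(a)-f(b))^2$. Its effective resistance is $R(a,b)=\max_f(f(a)-f(b))^2/\mathcal E(f)$, over nonconstant $f$, and $\sqrt R$ is a metric. We use two classical facts (Lyons and Peres 2016).

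- *Network reduction.* A function on a nonempty vertex subset has a unique extension of least energy. That least energy is the energy of a network on the subset, which has the same effective resistances.
- *Foster's theorem.* The sum $\sum_{\{a,b\}}c(a,b)R(a,b)$ is one less than the number of vertices.

The next lemma is proved in Appendix B.

**Lemma 4.** *For every finite connected network and every $\Delta>0$, there is a random partition into cells of $R$-diameter at most $\Delta$ that separates any $a,b$ with probability at most $135R(a,b)/\Delta$.*

*Proof of Theorem 1.* Multiplying outputs by known positive constants does not affect overhead, so we may assume $J=\Lambda^{-1}$. We build a network on $V$ by the double cover of Gremban (1996). For $x<x'$, place conductance $|J(x,x')|/2$ on

- the edges $\{x,x'\}$ and $\{-x,-x'\}$ if $J(x,x')<0$;
- the edges $\{x,-x'\}$ and $\{-x,x'\}$ if $J(x,x')>0$.

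Join each of $\pm x$ to $0$ with conductance $\frac12\big(J(x,x)-\sum_{x'\ne x}|J(x,x')|\big)>0$. This network is connected and invariant under $a\mapsto-a$. For odd $v$, it has $\mathcal E(v)=v^T\Lambda^{-1}v$.

Restricting the maximum that defines $R$ to odd functions shows that $R\ge d_\Lambda^2$. Thus $d=\sqrt R$ is admissible.

By uniqueness and symmetry, the least-energy extension of an odd function on $V(S)$ is odd. If $c^S$ denotes the conductances of the reduced network on $V(S)$, then (1) gives

$$v^TL_Sv=\sum_{\{a,b\}\subset V(S)}c^S(a,b)\big(v(a)-v(b)\big)^2 . \tag{8}$$

For 1-Lipschitz $v$, Foster's theorem bounds this by $|V(S)|-1=2|S|$. So Condition 1 holds with $K=2$.

Now apply Lemma 4 with $\Delta=4^j$. For $a\ne b$, put $\alpha=\sqrt{135}\,d(a,b)$. Let $\tau\alpha$, with $\tau\in(1/2,1]$, be the largest power of two not exceeding $\alpha$. Then

$$\sum_j2^j\min\{1,\alpha^24^{-j}\}=\alpha(2\tau+1/\tau)\le3\alpha<35\,d(a,b).$$

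So Condition 2 holds with $\lambda=35$. Proposition 1 gives overhead below $5\times10^6$. □

*Proof of Theorem 2.* **Upper bound.** Neither $\kappa$ nor the overhead changes when outputs are rescaled, so assume unit variances. Take $d=d_\Lambda$.

Let $v$ be 1-Lipschitz on $V(S)$. Extend its restriction to a 1-Lipschitz function $f$ on $V$, and replace $v$ by $(f(a)-f(-a))/2$. This leaves $v(S)$ unchanged and makes $v$ odd and 1-Lipschitz on all of $V$. Then $v^TL_{\{x\}}v=v(x)^2\le1$. The sum and difference of two unit-variance outputs are independent, so

$$v^TL_{\{x,x'\}}v=\frac{(v(x)-v(x'))^2}{d(x,x')^2}+\frac{(v(x)+v(x'))^2}{d(x,-x')^2}\le2 .$$

The denominator in (4) is thus at most one, which gives

$$v^TL_Sv\le\kappa(\Lambda)|S|. \tag{9}$$

This is Condition 1 with $K=\kappa(\Lambda)\ge1$.

Fakcharoenphol et al. (2004) show that every metric $d$ on $N$ points admits a random ultrametric $d'\ge d$ with $\mathbb E\,d'(a,b)\le O(\log N)\,d(a,b)$ for all $a,b$. Let $\mathcal P_j$ consist of the classes of the equivalence relation $d'\le2^j$. Since $\sum_j2^j1\{d'>2^j\}\le2d'$, Condition 2 holds with $\lambda=O(\log k)$. Proposition 1 completes the upper bound.

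**Lower bound.** Fix a set $S$ and a vector $v$ whose entries are not all equal. Let $\iota>0$ be the denominator in (4). Use the prior $\theta=\tau v$ with $\tau\sim\mathcal N(0,1)$.

A batch on a set $S'$ has the sufficient statistic $v^TL_{S'}Y_s\sim\mathcal N(\tau T,T)$, where $T=v^TL_{S'}v$. This is distributed as the increment, over time $T$, of a Brownian motion with drift $\tau$. A pairwise policy with at most $B$ evaluations can therefore be run from that Brownian motion on $[0,\iota B]$, together with private randomization.

After the motion is observed on $[0,T]$, the posterior mean of $\tau$ has distribution $\mathcal N(0,T/(1+T))$. The least expected opportunity cost is then

$$g(T)=\frac{\max_xv(x)-\min_xv(x)}{\sqrt{2\pi}}\Big(1-\sqrt{\frac T{1+T}}\Big),$$

which is strictly decreasing. We have $\mathrm{OC}_2(B)\ge g(\iota B)$, whereas one batch on $S$ gives $\mathrm{OC}(|S|)\le g(v^TL_Sv)$. So $\mathrm{OC}_2(C|S|)\le\mathrm{OC}(|S|)$ forces $C\ge v^TL_Sv/(\iota|S|)$. Nonconstant vectors are dense and the ratio in (4) is continuous, so $\Pi\ge\kappa$. □

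*Proof of Proposition 2.* We use $d=d_\Lambda$, so that $u_p^T\Lambda u_p=1$.

(a) After rescaling, (8) gives $L_S=\sum_{p\subset V(S)}W(p)u_pu_p^T$ with $W\ge0$. The total weight is $\operatorname{tr}(\Lambda L_S)=|S|$. Lemma 2 covers the batch with $6|S|$ measurements, which proves the first bound.

For the second, keep the total number of measurements of each $p$ equal to the ceiling of its total weight over all batches so far. There are $k(2k+1)$ pairs, so this uses at most $2n+2k(2k+1)\le2n+5k^2$ evaluations.

For sharpness, take $\Lambda(x,x')=k+\min(x,x')$, whose inverse has nonpositive off-diagonal entries, and $v(x)=(-1)^x$. By independence of increments, $v^T\Lambda^{-1}v\ge4(k-1)$ and $\iota\le2+1/k$. Apply the Brownian argument above to $n/k$ batches of all $k$ alternatives. Matching them requires at least $4n(1-1/k)/(2+1/k)$ pairwise evaluations. The coefficient tends to $2$ as $k\to\infty$.

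(b) Assume unit variances, and suppose that $\ell$ alternatives precede $x$ on a stream. Their regression coefficients are equal, with sum $\alpha=\ell\rho/(1+(\ell-1)\rho)\in[0,1)$, and $\sigma^2=1-\alpha\rho$.

The vector $e_x-w$ is a convex combination of $e_x$, with weight $1-\alpha$, and of the differences $e_x-e_{x_i}$. By Jensen's inequality, $qq^T$ is dominated by a nonnegative combination of the corresponding matrices $u_pu_p^T$ with total weight

$$\frac{(1-\alpha)+2\alpha(1-\rho)}{(1-\alpha)+\alpha(1-\rho)}\le2 .$$

By (2), accumulating these weights gives a fractional rule with $\sum_pW_t(p)\le2t$. Lemma 2 gives $10t$ measurements, hence at most $20t$ evaluations. Its proof need only visit pairs of positive weight, which here are singletons and ordinary differences. □

## B. Random Partitions of a Network

The construction combines random bands around a root, as in Klein et al. (1993), with correlated sampling, as in Kleinberg and Tardos (2002).

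*Proof of Lemma 4.* By scaling the conductances, we may take $\Delta=5$ and prove the bound $27R(a,b)$. Fix a root $0$ and write $h(a)=R(a,0)$.

Let $\phi_a$ be the voltage when a unit current flows from $0$ to $a$, normalized by $\phi_a(a)=0$. The maximum principle gives $0\le\phi_a\le\phi_a(0)=h(a)$. The Green function $h(a)-\phi_a(b)$ equals $(h(a)+h(b)-R(a,b))/2$, so

$$\phi_a(b)+\phi_b(a)=R(a,b),\qquad\phi_a(b)-\phi_b(a)=h(a)-h(b). \tag{10}$$

Replace each edge of conductance $c>0$ by an oriented interval of length $1/c$, and extend $\phi_a$ linearly along it. Integrals and $L^2$ norms below are over the union of these intervals. For Lipschitz $f$ and bounded piecewise continuous $\chi_0$,

$$\int\phi_a'f'=f(0)-f(a),\qquad\int\chi_0(\phi_a)(\phi_a')^2=\int_0^{h(a)}\chi_0(z)\,dz . \tag{11}$$

The first identity is Kirchhoff's law. The second follows by taking $f$ to be a primitive of $\chi_0$ composed with $\phi_a$.

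**A density for each vertex.** Let $\chi(z)=\sqrt2\sin(\pi z)$ on $[0,1]$ and zero elsewhere. For $h(a)\ge1$, put $g_a=\chi(\phi_a)\phi_a'$. By (11), $\|g_a\|=1$. We claim that

$$\|g_a-g_b\|\le4\pi R(a,b)\qquad\text{whenever }h(a),h(b)\ge1. \tag{12}$$

We may assume $R:=R(a,b)\le1$, since otherwise (12) is trivial. Let $F=\phi_b-\phi_a+\phi_a(b)$. By (11), $\int F'f'=f(a)-f(b)$, so $F$ is harmonic off $\{a,b\}$. Since $F(b)=0$ and $F(a)=R$, we have $0\le F\le R$, and hence $|\phi_a-\phi_b|\le R$. With $\zeta=\chi(\phi_a)$,

$$g_a-g_b=-\zeta F'+\big(\chi(\phi_a)-\chi(\phi_b)\big)\phi_b' .$$

The function $f=\zeta^2F$ vanishes at $a$ and at $b$. Therefore

$$\|\zeta F'\|^2=-2\int F\zeta'\,\zeta F'\le2R\,\|\zeta'\|\,\|\zeta F'\|.$$

As $\|\zeta'\|=\pi$ by (11), the first term has norm at most $2\pi R$.

The factor $|\chi(\phi_a)-\chi(\phi_b)|$ is at most $\sqrt2\pi R$, and vanishes where $\phi_b>2$. By (11), the second term also has norm at most $2\pi R$. This proves (12).

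**The partition.** Draw independent uniform points $(z,y)$, with $z$ in the union of the intervals and $y$ between $0$ and a common upper bound for all the $g_a^2$. Let $Z_a$ be the location $z$ of the first point with $y<g_a(z)^2$. Then $\phi_a(Z_a)<1$, and

$$\Pr(Z_a\ne Z_b)\le\frac{\int|g_a^2-g_b^2|}{\int\max(g_a^2,g_b^2)}\le\|g_a-g_b\|\,\|g_a+g_b\|\le8\pi R(a,b).$$

Independently draw $T$ uniformly from $[0,1)$. Let $\{a:h(a)<1+T\}$ be one cell. Group the other vertices by the value of $(\lfloor h(a)-T\rfloor,Z_a)$. By (10), the probability of separating $a$ and $b$ is at most $|h(a)-h(b)|+8\pi R(a,b)\le27R(a,b)$.

**The diameter.** In the first cell, (10) gives $R(a,b)\le h(a)+h(b)<4$.

In any other cell, $|h(a)-h(b)|<1$, and $\phi_a+\phi_b<2$ at the point $Z_a=Z_b$. This sum is harmonic off $\{a,b,0\}$. Its values at those three vertices are $\phi_b(a)$, $\phi_a(b)$, and $h(a)+h(b)\ge\phi_a(b)$. The minimum principle gives $\min\{\phi_a(b),\phi_b(a)\}<2$. By (10),

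$$R(a,b)=2\min\{\phi_a(b),\phi_b(a)\}+|h(a)-h(b)|<5 .\qquad\square$$

## C. Results for Matérn Covariances

In this appendix, $C$ denotes a constant depending only on $m,\nu,c_1,c_2$, whose value may change from line to line.

### C.1. Proof of Theorem 3 when $\nu<1$

By (5), $d_\Lambda(x,x')\le C\min(1,|x-x'|)^\nu$. Define $d(x,x')=d(-x,-x')=C_1\min(1,|x-x'|)^\nu$, and put $d=C_1$ on all other pairs of distinct signed alternatives. Here the minus sign is the formal sign of §2. For a large enough constant $C_1$, this is an admissible metric.

**Condition 2.** When $2^j\ge C_1$, use one cell. Otherwise separate $0$ and the two signs, and divide each sign by a uniformly shifted grid of cubes with Euclidean diameter $(2^j/C_1)^{1/\nu}$.

A pair with $d(a,b)<C_1$ is separated with probability at most $\min\{1,m(d(a,b)/2^j)^{1/\nu}\}$. Since $1/\nu>1$, the sum in Condition 2 is at most $Cd(a,b)$. If $d(a,b)=C_1$, that sum is at most $2C_1$.

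**Condition 1.** For $\mu$ supported on $S$, let $\|\mu\|_*$ be the maximum of $\mu^Tv$ subject to $|v(x)|\le1$ and $|v(x)-v(x')|\le|x-x'|^\nu$ on $S$. By (1), it suffices to prove

$$\|\mu\|_*^2\le C|S|\,\mu^T\Lambda\mu . \tag{13}$$

Take a compactly supported orthonormal wavelet basis $\{\psi_I\}$ of $L^2(\mathbb R^m)$ with more than $\nu+m/2+1$ continuous derivatives. Let $j=j(I)\ge0$ denote the level, with the scaling functions at level zero. Define

$$\alpha_I(\mu)=2^{-j(\nu+m/2)}\sum_x\mu(x)\psi_I(x).$$

We use two standard facts (Meyer 1992).

- A function bounded by one, with $\nu$-Hölder constant at most one, equals its wavelet expansion pointwise. Its coefficients are at most $C2^{-j(\nu+m/2)}$ in absolute value.
- The sum $\sum_I\alpha_I(\mu)^2$ is equivalent to the squared Sobolev norm $\int|\hat\mu(\omega)|^2(1+|\omega|)^{-m-2\nu}d\omega$, where $\hat\mu(\omega)=\sum_x\mu(x)e^{i\omega^Tx}$.

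Every $v$ in the definition of $\|\cdot\|_*$ extends to such a Hölder function on $\mathbb R^m$. With (5), we obtain

$$\|\mu\|_*\le C\sum_I|\alpha_I(\mu)|,\qquad\sum_I\alpha_I(\mu)^2\le C\mu^T\Lambda\mu . \tag{14}$$

By linear programming duality, $\mu=\sum_i\beta_i\mu_i$ with $\sum_i|\beta_i|=\|\mu\|_*$, where each $\mu_i$ is of the form $e_x$ or $(e_x-e_{x'})/|x-x'|^\nu$. A basic optimal solution has at most $|S|$ terms.

Each $\mu_i$ has a bounded number of nonzero coefficients $\alpha_I$ per level. For $e_x$, their size is at most $C2^{-j\nu}$. For a difference with $|x-x'|=r$, it is at most $C\min\{(2^jr)^{1-\nu},(2^jr)^{-\nu}\}$. Because $0<\nu<1$, both cases give $\sum_I|\alpha_I(\mu_i)|^{1/2}\le C$. Consequently

$$\sum_I|\alpha_I(\mu)|^{1/2}\le C\sum_i|\beta_i|^{1/2}\le C\big(|S|\,\|\mu\|_*\big)^{1/2}.$$

Hölder's inequality and (14) now give

$$\|\mu\|_*\le C\Big(\sum_I|\alpha_I(\mu)|^{1/2}\Big)^{2/3}\Big(\sum_I\alpha_I(\mu)^2\Big)^{1/3}\le C\big(|S|\,\|\mu\|_*\,\mu^T\Lambda\mu\big)^{1/3}.$$

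This proves (13), and Proposition 1 applies. □

### C.2. Proof of Theorem 3 when $\nu\ge1$

Scale to unit variance. Let $S$ consist of three points at spacing $h$ along the first coordinate axis. The first and second differences of their outputs have variances

$$s_1^2=\int4\sin^2(h\omega_1/2)f(\omega)\,d\omega,\qquad s_2^2=\int16\sin^4(h\omega_1/2)f(\omega)\,d\omega .$$

Let $v$ equal $s_1$ at the middle point and zero at the other two. For small $h$, we have $2s_1\le1$, while $d_\Lambda\ge1$ between opposite signs and between an alternative and $0$. So $v$ is 1-Lipschitz on $(V(S),d_\Lambda)$. Taking $\mu$ in (1) to be the second difference, and using (9), gives

$$\kappa(\Lambda)\ge\frac{4s_1^2}{3s_2^2}.$$

If $\nu>1$, then $\int\omega_1^2f<\infty$. By dominated convergence, $s_1^2/h^2$ has a positive limit and $s_2^2/h^2\to0$ as $h\to0$.

If $\nu=1$, splitting the integrals at $|\omega|=1/h$ gives $s_1^2\ge C^{-1}h^2\log(1/h)$ and $s_2^2\le Ch^2$ for small $h$.

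In both cases $\kappa(\Lambda)\to\infty$, and Theorem 2 gives $\Pi(\Lambda)\to\infty$. □
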